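# A Short Relaxation Analysis for the Dynamic Knapsack Problem under a Second Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knapsack problem in which items have deterministic values and independent random sizes, and are inserted one at a time until one overflows. Blado and Toriello proved, under assumptions on moments, tails and the growth of values, that the ratio of the greedy policy's value to the Multiple Choice Knapsack (MCK) bound tends to one as the capacity $b$ grows. We give a short, elementary proof of a stronger statement: if the sizes have positive means and satisfy $\mathsf E[A_i^2]\le K\,\mathsf E[A_i]$, the ratio is at least $1-4\sqrt{K/b}$. Their moment assumption implies this condition, so their other assumptions can be dropped. Their convergence rate and their second asymptotic regime follow from the same inequality.

## 1 Introduction

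Optimal policies for knapsack problems under uncertainty are hard to compute, so a heuristic is usually judged by comparing it with a relaxation. When the two values are close, the comparison certifies the heuristic and the relaxation at once.

In the model considered here, the size of an item becomes known only when it is placed in the knapsack, and the first overflow ends the process. The heuristic is the greedy policy, and the relaxation is the MCK bound of [3]. The main theorem of Blado and Toriello [4, Theorem 3.7] says that their ratio tends to one with the capacity, provided that means, variances and mean excess sizes are suitably bounded and values accumulate quickly enough.

The proof in [4] constructs a dual solution case by case, bounds a sum of overflow probabilities by an integral with an optimized cutoff, and interpolates between special capacities. A second regime takes a further argument in three cases. This note makes two contributions:

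i) We replace these arguments with two short lemmas. Assuming only $\mathsf E[A_i^2]\le K\,\mathsf E[A_i]$, the first shows that an initial segment of the greedy ordering whose mean size is a fraction $t\le1$ of the capacity is worth nearly $t$ times the MCK bound. The second shows that the greedy policy packs such a segment with $t$ close to one on average. Multiplying the two estimates proves the theorem.

ii) We deduce the rate and the second regime of [4] under weaker hypotheses. A small variation gives convergence when the sizes are uniformly integrable relative to their means, which covers an infinite-variance family that the experiments in [4] left undecided.

After a review of earlier work, Section 2 sets up the model and the bound. Section 3 contains the proof and its consequences, and Section 4 concludes.

### 1.1 Literature Review

The greedy policy goes back to Derman, Lieberman and Ross [7], who proved it optimal for exponential sizes. Dean, Goemans and Vondrák [6] treated general distributions and obtained constant-factor guarantees from linear programming bounds. Blado, Hu and Toriello [3] derived MCK from an affine value function approximation. Balseiro and Brown [1] established asymptotic optimality of the greedy policy by comparing it with a penalized perfect information bound, a different relaxation from MCK. The only earlier proof we know of the corresponding statement for MCK is that of [4].

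Our ingredients are classical. The threshold argument for a fractional knapsack is due to Dantzig [5]. Comparing the value of a greedy segment with a proportional share of a linear program is a technique of [6], used recently in [2]. Martingales built from the deviations of sizes from their means appear in [1, 6], and the variance computation in Lemma 3.4 is Wald's second identity [8], which we derive on the spot.

Merging the two knapsack constraints of MCK is also natural. With multiplier $b$, it leads to the doubled-capacity bound of [6], one of the earlier relaxations against which MCK is measured in [3]. What we add is the smaller multiplier $\sqrt{Kb}$ and the evaluation of the segment comparison at a random index. Together they remove the item values from the probabilistic part of the proof.

## 2 Problem Formulation and Preliminaries

A knapsack has capacity $b>0$. Item $i\in N=\{1,\dots,n\}$ has a value $c_i\ge0$ and a random size $A_i\ge0$ with mean $\mu_i\in(0,\infty)$. The sizes are independent. Items are numbered in the *greedy ordering*,
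$$c_1/\mu_1\ge c_2/\mu_2\ge\cdots,$$
and we exclude the trivial case by assuming $c_1>0$. The *greedy policy* tries the items in this order and collects their values until one does not fit.

**Notation** As in [4], we write $\mathsf F_i(s)=\mathsf P(A_i\le s)$, $\bar{\mathsf F}_i(s)=\mathsf P(A_i>s)$ and $\tilde{\mathsf E}_i(s)=\mathsf E[\min\{s,A_i\}]$. The value, size and mean size of the first $k$ items are
$$C_k=\sum_{i\le k}c_i,\qquad S_k=\sum_{i\le k}A_i,\qquad b_k=\sum_{i\le k}\mu_i,$$
all equal to zero when $k=0$. The expected value of the greedy policy is $\mathrm{Greedy}(b)=\sum_i c_i\,\mathsf P(S_i\le b)$.

### 2.1 Multiple-Choice Knapsack Bound

The bound $\mathrm{MCK}(b)$ is the supremum of
$$\sum_{i,s}c_i\,x_{i,s}\,\mathsf F_i(s)\tag{1a}$$
over finitely supported $x\ge0$, indexed by $i\in N$ and $s\in[0,b]$, that satisfy
$$\sum_{i,s}x_{i,s}\tilde{\mathsf E}_i(s)\le b,\qquad \sum_{i,s}x_{i,s}\bar{\mathsf F}_i(s)\le1,\qquad \sum_s x_{i,s}\le1\quad(i\in N).\tag{1b}$$
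For an infinite greedily ordered sequence, $\mathrm{Greedy}(b)$ and $\mathrm{MCK}(b)$ are the non-decreasing limits of their values on the first $n$ items.

It is shown in [3] that MCK bounds the value of every policy. We need this only for the greedy policy, and include the verification for completeness.

**Proposition 2.1** ([3])**.** $\mathrm{Greedy}(b)\le\mathrm{MCK}(b)$.

*Proof.* We may take $N$ finite. Let $R_i=b-S_{i-1}$. The mean of a bounded random vector in $\mathbb R^2$ is a finite convex combination of its values. Hence there are finitely supported weights $x_{i,s}\ge0$, of total mass $\mathsf P(R_i\ge0)\le 1$, with
$$\sum_s x_{i,s}\big(\mathsf F_i(s),\tilde{\mathsf E}_i(s)\big)=\mathsf E\big[\big(\mathsf F_i(R_i),\tilde{\mathsf E}_i(R_i)\big);\,R_i\ge0\big].$$
Since $A_i$ is independent of $R_i$, the first two sums in (1b) equal $\mathsf E[\min\{b,S_n\}]\le b$ and $\mathsf P(S_n>b)\le1$, and (1a) equals $\mathrm{Greedy}(b)$. □

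## 3 Asymptotic Analysis

The theorem of [4] states that $\mathrm{Greedy}(b)/\mathrm{MCK}(b)\to1$ as $b\to\infty$ for an infinite greedily ordered sequence satisfying three conditions:

- **(H1)** $0<\underline\mu\le\mu_i\le\hat\mu$ and $\mathrm{Var}(A_i)\le V$ for all $i$;
- **(H2)** $C_k=\Omega(k^{1/2+\eta})$ for some $\eta>0$;
- **(H3)** $\sup_{i,s}\mathsf E[A_i-s\mid A_i>s]<\infty$.

We use a single, weaker condition.

**Assumption 3.1.** There is a constant $K$ such that $\mathsf E[A_i^2]\le K\mu_i$ for all $i$.

**Remark 3.2.** Condition (H1) implies Assumption 3.1 with $K=\hat\mu+V/\underline\mu$. In turn, since $\mathsf E[A_i^2]=\mu_i^2+\mathrm{Var}(A_i)$, Assumption 3.1 gives $\mu_i\le K$ and $\mathrm{Var}(A_i)\le K\mu_i$.

In the two lemmas, $N$ is finite, $b>16K$, and $\varepsilon:=\sqrt{K/b}<1/4$. The first lemma compares MCK with an initial segment of the greedy ordering.

**Lemma 3.3.** *Under Assumption 3.1, every $k$ with $b_k\le b$ satisfies*
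$$C_k\ge(1-2\varepsilon)\,\frac{b_k}{b}\,\mathrm{MCK}(b).$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. For any $s\ge0$ and $T>0$,
$$A_i\le\min\{s,A_i\}+T\,\mathbf 1\{A_i>s\}+A_i^2/T,\tag{2}$$
because $A_i$ is at most $s$, or lies in $(s,T]$, or exceeds $T$. With $T=\varepsilon b$ we have $K/T=\varepsilon$, so taking expectations gives
$$(1-\varepsilon)\mu_i\le\tilde{\mathsf E}_i(s)+\varepsilon b\,\bar{\mathsf F}_i(s).$$
Let $x$ satisfy (1b), and put $y_i=\sum_s x_{i,s}\in[0,1]$. Multiplying by $x_{i,s}$ and summing,
$$\sum_i\mu_iy_i\le\frac{1+\varepsilon}{1-\varepsilon}\,b\le\frac{b}{1-2\varepsilon}=:B.\tag{3}$$

Let $\rho=c_k/\mu_k$. By the greedy ordering, $c_i-\rho\mu_i$ is non-negative for $i\le k$ and non-positive for $i>k$. In particular $\rho\le C_k/b_k$. Since $B\ge b_k$, the objective (1a) is at most
$$\sum_ic_iy_i\le\rho B+\sum_{i\le k}(c_i-\rho\mu_i)=C_k+\rho(B-b_k)\le\frac{B}{b_k}\,C_k.\qquad\square$$

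The second lemma, in which values play no role, shows that the greedy policy packs a long segment.

**Lemma 3.4.** *Suppose Assumption 3.1 holds and $b_n>b$. Let $J\in\{0,\dots,n-1\}$ be the largest index with $S_J\le b$ and $b_J\le b$. Then*
$$\mathsf E[b_J]\ge(1-2\varepsilon)\,b.$$

*Proof.* Consider
$$D:=S_{J+1}-b_{J+1}=\sum_i(A_i-\mu_i)\,\mathbf 1\{J\ge i-1\}.$$
The event $\{J\ge i-1\}$ depends only on $A_1,\dots,A_{i-1}$, so the summands are orthogonal, and
$$\mathsf E[D^2]=\sum_i\mathrm{Var}(A_i)\,\mathsf P(J\ge i-1)\le K\,\mathsf E[b_{J+1}]\le K(b+K).$$
By the maximality of $J$,
$$b<\max\{S_{J+1},b_{J+1}\}\le b_J+K+|D|.\tag{4}$$
Therefore
$$\mathsf E[b_J]\ge b-K-\sqrt{K(b+K)}=b-\varepsilon b\big(\varepsilon+\sqrt{1+\varepsilon^2}\big)\ge(1-2\varepsilon)b.\qquad\square$$

**Theorem 3.5.** *Take any finite or infinite greedily ordered sequence of items satisfying Assumption 3.1. For every $b>16K$,*
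$$1-4\sqrt{K/b}\;\le\;\frac{\mathrm{Greedy}(b)}{\mathrm{MCK}(b)}\;\le\;1.\tag{5}$$
*In particular, under (H1) alone the ratio tends to $1$ as $b\to\infty$.*

*Proof.* Let $N$ be finite. Append items of value zero and constant size $K$ until $b_n>b$. This preserves the ordering, Assumption 3.1, $\mathrm{Greedy}(b)$ and $\mathrm{MCK}(b)$. The greedy policy always collects the first $J$ items, so Lemma 3.3 with $k=J$, followed by Lemma 3.4, gives
$$\mathrm{Greedy}(b)\ge\mathsf E[C_J]\ge(1-2\varepsilon)\frac{\mathsf E[b_J]}{b}\,\mathrm{MCK}(b)\ge(1-2\varepsilon)^2\,\mathrm{MCK}(b)\ge(1-4\varepsilon)\,\mathrm{MCK}(b).$$
For an infinite sequence, let $n\to\infty$. The ratio is well defined, since $0<c_1\mathsf F_1(b)\le\mathrm{MCK}(b)\le Bc_1/\mu_1$ by (3). The upper bound in (5) is Proposition 2.1, and the last assertion follows from Remark 3.2. □

The rate of convergence needs no further argument.

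**Corollary 3.6.** *Under (H1), the gap $1-\mathrm{Greedy}(b)/\mathrm{MCK}(b)$ is $O(k^{-1/2})$, uniformly over $b\ge b_k$.*

*Proof.* Use $b_k\ge k\underline\mu$ in (5). □

This contains the rate $O(\sqrt k/g(k))$ given in [4, Corollary 3.8] for $C_k=\Omega(g(k))$, because $C_k\le k\hat\mu c_1/\mu_1$ forces $g(k)=O(k)$.

The order $b^{-1/2}$ in (5) cannot be improved. Take $b=n\ge2$ and $n$ items of value one whose sizes are $0$ or $2$ with equal probability, so that $K=2$. Setting $x_{i,b}=1$ for all $i$ shows that $\mathrm{MCK}(b)=n$. The greedy policy misses at least $\max\{S_n-n,0\}/2$ items, and this quantity has mean $\Omega(\sqrt n)$ by the central limit theorem.

### 3.1 A Second Regime

In the regime of [1] and [4, Theorem 3.11], only $k$ items are available, they are sorted afresh for each $k$, and the capacity is a function $b(k)$. Since (5) depends on the instance only through $K/b$, it applies as it stands.

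**Corollary 3.7.** *For each $k$, take an instance with $k$ items and capacity $b(k)$. If all the instances satisfy Assumption 3.1 with the same $K$, and $b(k)\to\infty$, then*
$$\frac{\mathrm{Greedy}(k,b(k))}{\mathrm{MCK}(k,b(k))}\to1.$$

The linear, superlinear and sublinear cases of [4, Theorem 3.11] all assume (H1), and in each of them $b(k)\to\infty$. All three are therefore special cases, and their additional conditions on values, tails and growth rates are unnecessary.

### 3.2 Case Study: Power Law Distributions

This subsection is an extension and is not needed for the results above. Two of the families tested numerically in [4] have finite mean $a_i$ and violate (H3):
$$\bar{\mathsf F}_i(s)=\frac{8a_i^3}{(s+2a_i)^3}\qquad\text{and}\qquad\bar{\mathsf F}_i(s)=\frac{a_i^2}{(s+a_i)^2}.$$
The first has $\mathsf E[A_i^2]=4a_i^2$, so Theorem 3.5 applies whenever the $a_i$ are bounded. The second has infinite variance, and the experiments did not reveal whether its gap vanishes. The same two steps decide this.

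**Proposition 3.8.** *In place of Assumption 3.1, suppose that*
$$\delta(T):=\sup_i\frac{\mathsf E[A_i\mathbf 1\{A_i>T\}]}{\mu_i}\to0\quad\text{as }T\to\infty.$$
*Then $\mathrm{Greedy}(b)/\mathrm{MCK}(b)\to1$ as $b\to\infty$.*

*Proof.* Fix $T>0$ with $\delta:=\delta(T)\le1/2$. Then $\mu_i\le T+\delta\mu_i$, so $\mu_i\le2T$. Take $N$ finite, and append items of value zero and constant size $T$ until $b_n>b$.

Inequality (2) remains true with $A_i\mathbf 1\{A_i>T\}$ as its last term. Hence $\sum_i\mu_iy_i\le B:=(b+T)/(1-\delta)$, and the second half of the proof of Lemma 3.3 gives $C_J\ge(b_J/B)\,\mathrm{MCK}(b)$.

Next, split each $A_i$ into $A_i\mathbf 1\{A_i\le T\}$ and $A_i\mathbf 1\{A_i>T\}$, center both parts, and write $D=D'+D''$ accordingly. The first part has variance at most $T\mu_i$, so $\mathsf E[D'^2]\le T(b+2T)$ as in Lemma 3.4. The centered second part has mean absolute value at most $2\delta\mu_i$ and is independent of $\{J\ge i-1\}$, so $\mathsf E|D''|\le2\delta\,\mathsf E[b_{J+1}]\le2\delta(b+2T)$.

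Using (4) with $2T$ in place of $K$, we obtain
$$\frac{\mathrm{Greedy}(b)}{\mathrm{MCK}(b)}\ge\frac{1-\delta}{b+T}\Big(b-2T-\sqrt{T(b+2T)}-2\delta(b+2T)\Big).$$
The right side does not depend on $n$, so the bound also holds for infinite sequences. It tends to $(1-\delta)(1-2\delta)$ as $b\to\infty$. Let $T\to\infty$ and apply Proposition 2.1. □

For the second family,
$$\mathsf E[A_i\mathbf 1\{A_i>T\}]=\frac{Ta_i^2}{(T+a_i)^2}+\frac{a_i^2}{T+a_i}\le\frac{2a_i^2}{T}.$$
Thus $\delta(T)\le2\sup_ia_i/T$, and MCK is asymptotically tight whenever the $a_i$ are bounded. This statement concerns the greedy ordering of Section 2, whereas the experiments in [4] sort by a truncated ratio. The remaining family in [4] has infinite mean and lies outside our analysis.

## 4 Conclusions

Under a second moment condition, the asymptotic tightness of MCK reduces to two facts. Each greedy segment that fits in expectation earns nearly its proportional share of the bound, and the segment actually packed has mean size close to the capacity on average. These facts yield one inequality that contains the limit theorem, the rate and the second regime of [4], and that has the best possible order in $b$. We have not tried to optimize the constant $4$, and we leave open the behavior of MCK for sizes with infinite mean.
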